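\documentclass[11pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\EP}{\mathcal{P}}
\newcommand{\Fq}{\mathbb{F}_q}

\begin{document}

\title{The Price of a Common Sublattice in Multiple Description Lattice Vector Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiple description lattice vector quantizer (MDLVQ) draws its $K$ balanced descriptions from one sublattice, so their centroid is confined to the $K$-fraction lattice of Huang and Wu. We ask what this confinement costs when the dimension is unrestricted but the ratio of side to central distortion stays finite. We work in the high-resolution model with averaging side decoders, and take the Shannon lower bound for one description as the unit of distortion.

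At central distortion $d\le K^{-2}$, the Gaussian multiple description bound on the side distortion is $d+\varphi(d)$, with $\varphi$ explicit. We prove that the infimum of the side distortion with a common sublattice, over all dimensions, lattices and encoders, is exactly $K^{-2}+\varphi(d)$. With the usual nearest-neighbor central quantizer it is exactly $d+K^{-2}+\varphi(d)$, provided $d\le(2K)^{-2}$, and the greedy index assignment approaches this value on suitable lattices. For $K=2$, MDLVQ meets the nondegenerate part of Ozarow's curve at a single point, which corresponds to nesting ratio two. For $d\le K^{-2}$ the loss disappears when each description has its own sublattice. The lower bounds hold in every finite dimension. They rest on a resampling argument and on an entropy power inequality for lattice-valued vectors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Multiple description coding protects a signal against packet loss by representing it in $K$ descriptions, any nonempty subset of which gives a usable reconstruction \cite{Goyal}. One of its best studied forms is multiple description lattice vector quantization (MDLVQ), due to Vaishampayan, Sloane and Servetto \cite{VSS}. A source vector in $\mathbb{R}^L$ is quantized to a central lattice $\Lambda$. An index assignment then labels the lattice point by $K$ points of a sublattice $\Lambda_s$ of index $N$. The nesting ratio $N^{1/L}$ sets the balance between central and side distortion.

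MDLVQ is known to approach the multiple description bound at high resolution as $L\to\infty$. This was shown for two descriptions in \cite{VSS}. The analysis was extended to $K$ descriptions by {\O}stergaard {\it et al.} \cite{OJH}, Huang and Wu \cite{HW} and Zhang {\it et al.} \cite{Zhang}, and to unbalanced descriptions in \cite{DSV,OHJ}. These optimality results also let the nesting ratio tend to infinity. Goyal {\it et al.} \cite{GKK} improved the trade-off by replacing the nearest-neighbor encoder, and Tian and Hemami \cite{TH04} analyzed such modifications. At a finite ratio of side to central distortion, Ozarow's bound \cite{Ozarow} has been reached by lattice schemes of a different kind, based on successive quantization \cite{Chen} or noise shaping \cite{OZ}. To our knowledge, the limit of MDLVQ itself at a finite ratio has not been determined.

The work of Huang and Wu \cite{HW} points to a possible obstacle. They observed that the centroid of a label lies in the $K$-fraction lattice $\Lambda_{s/K}=K^{-1}\Lambda_s$. They split the side distortion into two terms: the spread of the label about its centroid, and the squared distance from the centroid to the central point. They estimated the second term for their greedy algorithm and dropped it, since it is of lower order as $N\to\infty$. Is this $K$-fraction term a real loss, or can a good design win it back?

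Adding separate estimates of the two terms does not answer the question. For $K=2$, $\Lambda=\mathbb{Z}$ and odd $N$, the exact formula of \cite{HW} gives spread $(N^4-N^2)/48$ and $K$-fraction term $(N^2-1)/48$. The sphere approximation of the spread is $N^4/48$. Here the error of that approximation cancels the whole $K$-fraction term. In high dimension, where a ball may hold exponentially more lattice points than its volume suggests, one might hope for the same cancellation.

In this paper we show that the loss is real, and we compute it. We use the high-resolution model with averaging side decoders, and measure distortion in units of the Shannon lower bound for one description. Let
\begin{equation}
\varphi(d)=(K-1)\,(K^Kd)^{-1/(K-1)}. \label{eq:phi}
\end{equation}
The infimum of the single-description distortion at central distortion $d$, over all dimensions and designs, is
\begin{equation*}
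\begin{array}{lll}
d+\varphi(d) & \text{for arbitrary side codebooks,} & d\le 1/K;\\
\max(d,K^{-2})+\varphi(d) & \text{for a common sublattice and any encoder,} & d\le 1/K;\\
d+K^{-2}+\varphi(d) & \text{for MDLVQ,} & d\le (2K)^{-2}.
\end{array}
\end{equation*}
The first line is the high-resolution form of the known Gaussian bound \cite{Ozarow,WV}. The other two are new. For $(2K)^{-2}<d<K^{-2}$ we obtain upper and lower bounds for MDLVQ, but not the exact value. We also treat receivers of several descriptions, and we show that for $d\le K^{-2}$ an index assignment into $K$ different sublattices approaches the first line.

Section \ref{sec:prelim} sets up the model. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:constr} constructs quantizers in high dimension. Section \ref{sec:exact} combines the two into exact distortion formulas. Section \ref{sec:concl} lists what remains open.

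\section{Preliminaries}
\label{sec:prelim}

Throughout, $K\ge2$, $\|x\|^2=L^{-1}\sum_i x_i^2$, $t_+=\max(t,0)$, and logarithms are natural. The symbols $H$ and $h$ denote discrete and differential entropy \emph{divided by $L$}. The entropy power of a random vector $W$ given $A$ is $\EP(W|A)=e^{2h(W|A)}/(2\pi e)$. We use two standard facts \cite{CT}:
\begin{equation}
\EP(W|A)\le E\|W\|^2,\qquad \EP(W+Z|A)\ge \EP(W|A)+z, \label{eq:epi}
\end{equation}
where $Z$ is Gaussian with covariance $zI$ and independent of $(W,A)$. The second is the conditional entropy power inequality.

\subsection{Quantizers and Their Rate}

At high resolution the source density is treated as constant over a period of the quantizer. We adopt this as the definition of the model, so no approximation enters the proofs.

\begin{definition}
A \emph{quantizer} consists of a period lattice $\Gamma\subset\mathbb{R}^L$, side codebooks $C_1,\dots,C_K$, a measurable encoder $x\mapsto(\lambda_1,\dots,\lambda_K)\in C_1\times\dots\times C_K$, and a central decoder that sees all $K$ descriptions. Each $C_k$ is a finite union of cosets of $\Gamma$, with one point per volume $\nu_s$. The encoder and the central decoder commute with translations by $\Gamma$. A receiver of $1\le k<K$ descriptions outputs their average. The input $X$ is uniform modulo $\Gamma$, and all distortions are finite.
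\end{definition}

\begin{definition}
A quantizer has a \emph{common sublattice} if all $C_k$ are translates of one lattice $\Lambda_s$. It is an \emph{MDLVQ} if all $C_k$ equal $\Lambda_s$, and it maps $x$ to the nearest point $\lambda$ of a lattice $\Lambda\supseteq\Lambda_s$, sends $\alpha(\lambda)$ for an injective $\alpha:\Lambda\to\Lambda_s^K$, and decodes centrally to $\lambda$.
\end{definition}

We do not require $\Lambda_s$ to be clean or similar to $\Lambda$. As in \cite{VSS,HW}, the rate of a description is taken to be the differential entropy of the source minus $L^{-1}\log\nu_s$. We fix the rate by scaling so that
\begin{equation}
\nu_s^{2/L}=2\pi e. \label{eq:norm}
\end{equation}
The Shannon lower bound for a single description is then $1$.

\subsection{Distortion}

Let $d_c$ be the central distortion and $\tau=K^{-1}\sum_k\lambda_k$ the centroid. The \emph{spread} of a tuple is $K^{-1}\sum_k\|\lambda_k-\tau\|^2$. Write $S$ for the expected spread, and put $d_\tau=E\|X-\tau\|^2$. The distortion averaged over the receivers of $k$ descriptions is \cite{OJH,HW}
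\begin{equation}
D_k=d_\tau+\frac{K-k}{(K-1)k}\,S,\qquad 1\le k<K. \label{eq:Dk}
\end{equation}
For an MDLVQ, $X-\lambda$ is uniform on the Voronoi cell of $\Lambda$ and independent of $\lambda$ modulo $\Gamma$. Hence $d_\tau=d_c+F$, where $F=E\|\lambda-\tau\|^2$ is the $K$-fraction term.

\subsection{The Design Problem}

Fix a weight $\zeta\ge1$ and let
\begin{equation}
J=S+\zeta d_\tau .
\end{equation}
For $\zeta=1$ this is $D_1$. By (\ref{eq:Dk}), every $D_k$, and every mixture of them such as arises from random packet loss, is proportional to $J$ for some $\zeta\in[1,(K-1)^2]$. For an MDLVQ, $J-\zeta d_c$ is the objective $d_s$ of \cite{HW}.

Let $J_{\rm all}(d)$, $J_{\rm com}(d)$ and $J_{\rm lvq}(d)$ be the infimum of $J$ subject to $d_c\le d$, taken over all dimensions and, respectively, over all quantizers, quantizers with a common sublattice, and MDLVQs.

\begin{property}
\label{prop:convex}
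The three functions are nonincreasing, convex and continuous on $(0,\infty)$.
\end{property}
\begin{proof}
Monotonicity is clear. The functions are finite because scalar MDLVQs have arbitrarily small $d_c$. Each class is closed under direct sums, which preserve (\ref{eq:norm}) and average the distortions with arbitrary rational weights. This gives convexity, and hence continuity.
\end{proof}

From (\ref{eq:phi}) we record that $-\varphi'(d)=(Kd)^{-K/(K-1)}$ and $\varphi(1/K)=(K-1)/K$.

\section{Lower Bounds}
\label{sec:lower}

A bar denotes reduction modulo $\Gamma$, and $\gamma=L^{-1}\log{\rm vol}(\Gamma)$. We translate the input and its tuple by the element of $\Gamma$ that puts $\lambda_1$ in a fixed bounded fundamental domain. This changes no distortion. The tuple $T=(\lambda_1,\dots,\lambda_K)$ is then a discrete random variable with finite second moment, and so with finite entropy.

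\subsection{Quantizers with a Common Sublattice}

The first lemma is a periodic version of Ozarow's device \cite{Ozarow} of conditioning the descriptions on an auxiliary vector. It does not assume (\ref{eq:norm}).

\begin{lemma}
\label{lem:count}
Let $T$ be any random tuple in $C_1\times\dots\times C_K$ with $\lambda_1$ in the fundamental domain, and let $Y$ be a random vector that is uniform modulo $\Gamma$. Assume finite second moments and finite $h(Y|T)$. Then
\begin{equation}
H(T)+h(Y|T)-\gamma\le\sum_{k=1}^K\left[h(Y-\lambda_k)-L^{-1}\log\nu_s\right]. \label{eq:count}
\end{equation}
\end{lemma}
\begin{proof}
Put $Y_k=Y-\lambda_k$, which is discrete given $\bar Y$. The correspondence between $(T,Y)$ and $(\bar Y,Y_1,\dots,Y_K)$ is one-to-one, and is piecewise a translation in the continuous variable. Since $h(\bar Y)=\gamma$, the left side of (\ref{eq:count}) equals $H(Y_1,\dots,Y_K|\bar Y)$. This is at most $\sum_kH(Y_k|\bar Y)$. In the same way, the correspondence between $(\bar\lambda_k,Y_k)$ and $(\bar Y,Y_k)$ gives
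\[
H(Y_k|\bar Y)=H(\bar\lambda_k)+h(Y_k|\bar\lambda_k)-\gamma\le h(Y_k)-L^{-1}\log\nu_s ,
\]
because $\bar\lambda_k$ takes at most ${\rm vol}(\Gamma)/\nu_s$ values.
\end{proof}

Now fix a quantizer and define $n=\EP(X|T)$. The pair $(T,X)$ corresponds one-to-one to $\bar X$, and the central reconstruction is a function of $T$. Therefore
\begin{equation}
h(X|T)=\gamma-H(T),\qquad 0<n\le d_c. \label{eq:n}
\end{equation}
For an MDLVQ, $n=N^{-2/L}$.

\begin{property}
\label{prop:frac}
With a common sublattice, $H(\bar\tau)\le\gamma-L^{-1}\log(\nu_s/K^L)$.
\end{property}
\begin{proof}
As observed in \cite{HW}, $\tau$ lies in $\Lambda_{s/K}$, or in a fixed translate of it if the codebooks are translated. This lattice has cell volume $\nu_s/K^L$.
\end{proof}

Ozarow's auxiliary vector is a noisy copy of the source. To make use of Property \ref{prop:frac}, we take instead a vector that depends on the tuple only through its centroid.

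\begin{lemma}
\label{lem:aux}
Let $W$ have finite second moment and be conditionally independent of $T$ given $\bar\tau$, and let $\tau+W$ be uniform modulo $\Gamma$. If $0<w\le\EP(W|\bar\tau)$, then
\begin{equation}
S+E\|W\|^2\ge(w/n)^{1/K}. \label{eq:aux1}
\end{equation}
If also $w\le\varphi(n)/(K-1)$, then
\begin{equation}
S+E\|W\|^2\ge w+\varphi(n). \label{eq:aux2}
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:count} to $Y=\tau+W$. We have $h(Y|T)=h(W|\bar\tau)$, so by (\ref{eq:n}) the left side of (\ref{eq:count}) is at least $\frac12\log(w/n)$. By (\ref{eq:epi}), (\ref{eq:norm}) and concavity of the logarithm, the right side is at most
\[
\frac12\sum_k\log E\|Y-\lambda_k\|^2\le\frac K2\log\Big(\frac1K\sum_kE\|Y-\lambda_k\|^2\Big)=\frac K2\log\big(S+E\|W\|^2\big).
\]
The last step uses $\sum_k(\lambda_k-\tau)=0$. This proves (\ref{eq:aux1}).

Put $\omega=\varphi(n)/(K-1)$, so that $(\omega/n)^{1/K}=K\omega$. Add to $W$ an independent Gaussian vector of covariance $(\omega-w)I$. By (\ref{eq:epi}), the sum satisfies the hypotheses with $\omega$ in place of $w$. Then (\ref{eq:aux1}) reads $S+E\|W\|^2+\omega-w\ge K\omega$, which is (\ref{eq:aux2}).
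\end{proof}

\begin{theorem}
\label{th:com}
Every quantizer with $d_c\le d$ satisfies
\begin{equation}
J\ge\min_{0<u\le\min(d,1/K)}\{\zeta u+\varphi(u)\}. \label{eq:all}
\end{equation}
If it has a common sublattice, then
\begin{equation}
J\ge\min_{0<u\le\min(d,1/K)}\{\zeta\max(u,K^{-2})+\varphi(u)\}. \label{eq:com}
\end{equation}
\end{theorem}
\begin{proof}
Draw $W$ from the conditional law of $X-\tau$ given $\bar\tau$, conditionally independently of $T$. Then $(\bar\tau,W)$ has the law of $(\bar\tau,X-\tau)$, a pair that corresponds one-to-one to $\bar X$. Hence $\tau+W$ is uniform modulo $\Gamma$, and
\[
E\|W\|^2=d_\tau,\qquad h(W|\bar\tau)=\gamma-H(\bar\tau).
\]
Since $H(\bar\tau)\le H(T)$, we have $\EP(W|\bar\tau)\ge w$ with $w=n$. With a common sublattice, Property \ref{prop:frac} allows $w=\max(n,K^{-2})$. In both cases $d_\tau\ge w$ by (\ref{eq:epi}).

If $n\le1/K$, then $w\le1/K\le\varphi(n)/(K-1)$, and (\ref{eq:aux2}) gives
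\begin{equation}
J=(S+d_\tau)+(\zeta-1)d_\tau\ge\varphi(n)+\zeta w. \label{eq:Jn}
\end{equation}
If $n>1/K$, then $d_\tau>1/K$, and (\ref{eq:aux1}) gives $S+d_\tau\ge1$. Thus $J\ge\varphi(1/K)+\zeta/K$. As $n\le d$, both bounds follow.
\end{proof}

\subsection{An Entropy Power Inequality on a Lattice}

For an MDLVQ we can resample the central point $\lambda$ instead of the source. The difficulty is that $\lambda-\tau$ is discrete, so (\ref{eq:epi}) gives it no credit. The next lemma supplies the credit. Its proof pairs two lattice points about their midpoint, in the spirit of the sum and difference argument of \cite{RSD}.

\begin{lemma}
\label{lem:depi}
Let $\Lambda$ have cell volume $\nu$, and put $n_\Lambda=\nu^{2/L}/(2\pi e)$. Let $\xi$ take values in a coset of $\Lambda$ and have finite second moment. Let $U$ be uniform on the Voronoi cell of $\Lambda$, and let $Z$ be centered Gaussian with covariance $zI$, $z\ge0$. If $\xi,U,Z$ are independent, then
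\begin{equation}
\EP(\xi+2U+2Z)\ge4e^{H(\xi)}\sqrt{n_\Lambda(n_\Lambda+z)}. \label{eq:depi}
\end{equation}
\end{lemma}
\begin{proof}
By translation, assume $\xi\in\Lambda$. The vector $R=U+Z$ is symmetric and uniform modulo $\Lambda$. Apply Lemma \ref{lem:count} with two codebooks $C_1=C_2=\Gamma=\Lambda$, with $T=(0,\xi)$ and $Y=\xi/2+R$. By symmetry of $R$, the vector $Y-\xi$ has the law of $-Y$. So
\[
H(\xi)+h(R)+L^{-1}\log\nu\le2h(Y),
\]
that is, $\EP(Y)\ge e^{H(\xi)}\sqrt{n_\Lambda\EP(R)}$. Finally $\EP(R)\ge n_\Lambda+z$ by (\ref{eq:epi}), and $\EP(2Y)=4\EP(Y)$.
\end{proof}

Remark III.1: Write $t=e^{2H(\xi)}n_\Lambda$ for the entropy power of the union of cells that $\xi$ represents. If $t\ge4n_\Lambda$, choose $z$ so that the noise $2U+2Z$ has nominal power $4(n_\Lambda+z)=t$. The right side of (\ref{eq:depi}) is then $t+t$, the value that Shannon's inequality would give for a continuous $\xi$.

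\subsection{Lower Bound for MDLVQ}

\begin{theorem}
\label{th:lvq}
Suppose that
\begin{equation}
d\le K^{-2}\qquad\text{and}\qquad4\zeta\le(Kd)^{-K/(K-1)}. \label{eq:cond}
\end{equation}
Then every MDLVQ with $d_c\le d$, in any dimension and with any index assignment, satisfies
\begin{equation}
J\ge\varphi(d)+\zeta\Big[d+K^{-2}-\big(2\sqrt d-K^{-1}\big)_+^2\Big]. \label{eq:lvq}
\end{equation}
\end{theorem}
\begin{proof}
Here $n=n_\Lambda\le d\le K^{-2}$. Define
\[
z=\big((2K)^{-2}-n\big)_+,\qquad w=\frac4K\sqrt{n+z},\qquad g(u)=4u+K^{-2}-\big(2\sqrt u-K^{-1}\big)_+^2 .
\]
Checking the two cases $z>0$ and $z=0$ shows that $w-4z=g(n)$.

Draw $\xi$ from the conditional law of $\lambda-\tau$ given $\bar\tau$, conditionally independently of $T$. Put $W=\xi+2U+2Z$, with fresh $U$ and $Z$ as in Lemma \ref{lem:depi}. The point $\tau+\xi$ is uniform on $\Lambda/\Gamma$, and $2U$ is uniform modulo $\Lambda$. So $\tau+W$ is uniform modulo $\Gamma$. Moreover,
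\[
E\|W\|^2=F+4d_c+4z .
\]

Given $\bar\tau$, the vector $\xi$ lies in a coset of $\Lambda$. The pair $(\bar\tau,\lambda-\tau)$ corresponds one-to-one to $\bar\lambda$, which is uniform. Property \ref{prop:frac} therefore gives
\[
H(\xi|\bar\tau)=H(\bar\lambda)-H(\bar\tau)\ge L^{-1}\log(N/K^L)=-\log(K\sqrt n).
\]
Apply Lemma \ref{lem:depi} for each value of $\bar\tau$ and average the logarithms. The result is $\EP(W|\bar\tau)\ge w$. Since $K^{K/(K-1)}\ge4$ for all integers $K\ge2$,
\[
w\le\frac4{K^2}\le\frac{K^{K/(K-1)}}{K^2}=\frac{\varphi(K^{-2})}{K-1}\le\frac{\varphi(n)}{K-1}.
\]
Now (\ref{eq:epi}) and (\ref{eq:aux2}) yield, respectively,
\[
F\ge g(n)-4d_c,\qquad S+F\ge\varphi(n)+g(n)-4d_c .
\]
Consequently
\[
J=(S+F)+(\zeta-1)F+\zeta d_c\ge\varphi(n)+\zeta g(n)-3\zeta d .
\]
On $(0,d]$ we have $g'\le4$, and $-\varphi'\ge4\zeta$ by (\ref{eq:cond}). So the right side does not increase when $n$ is raised to $d$, and this gives (\ref{eq:lvq}).
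\end{proof}

Remark III.2: For $\zeta=1$, condition (\ref{eq:cond}) holds for every $d\le K^{-2}$. For $K\le4$ and $d\le(2K)^{-2}$, it holds for every $\zeta\le(K-1)^2$.

\section{Constructions in High Dimension}
\label{sec:constr}

We use nested lattices lifted from random linear codes \cite{Loeliger,OE}. The known goodness properties of these lattices concern single points, whereas we must count $K$-tuples with a prescribed centroid. We first develop the counting tools.

\subsection{Counting Tuples}

The next lemma is a second moment argument of the kind used in \cite{MRRSW} for local properties of random linear codes.

\begin{lemma}
\label{lem:second}
Fix a prime $q$, an integer $\ell\ge1$, and $c\ge0$, $\eta>0$. Let $V$ be a random $\ell\times L$ matrix over $\Fq$ with independent columns, such that
\begin{equation}
H(BV)\ge(c+\eta)\,{\rm rank}\,B\qquad\text{for all }B\in\Fq^{\ell\times\ell}. \label{eq:rank}
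\end{equation}
Let $\mathcal E_v$ be events on another probability space, indexed by the matrices $v$ of rank $\ell$. Assume that $\Pr(\mathcal E_v)=\beta>0$, and that $\Pr(\mathcal E_v\cap\mathcal E_{v'})\le\beta^2e^{jcL}$ when the row spaces of $v$ and $v'$ meet in dimension $j$. Let $G$ be a set with $\Pr(V\in G)\ge1/2$. Then with probability $1-o(1)$ as $L\to\infty$, the event $\mathcal E_v$ occurs for at least $\beta e^{L(H(V)-\eta)}$ matrices $v\in G$. The rate of convergence depends only on $q,\ell,\eta$.
\end{lemma}
\begin{proof}
For each $B$, the log-likelihood of $BV$ is a sum of $L$ independent terms, with variances bounded in terms of $q$ and $\ell$. By Chebyshev's inequality, all but $o(1)$ of the law of $V$ lies on matrices $v$ with
\begin{equation}
\Pr(BV=Bv)\le e^{-L(H(BV)-\eta/2)}\qquad\text{for all }B. \label{eq:typ}
\end{equation}
Those of them with rank below $\ell$ have $Bv=0$ for some $B\ne0$, so their total probability is at most $q^{\ell^2}e^{-L\eta/2}$. Hence for large $L$ the set $G'$ of $v\in G$ that have rank $\ell$ and satisfy (\ref{eq:typ}) has probability at least $1/3$.

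The sum $\Sigma=\sum_{v\in G'}\Pr(V=v)1_{\mathcal E_v}$ has mean at least $\beta/3$. Pairs $v,v'$ with $j=0$ make no positive contribution to its variance. A pair with $j\ge1$ satisfies $Bv=B'v'$ for some $B,B'$ of rank $j$. Given $v,B,B'$, such $v'\in G'$ have total probability at most $e^{-L(j(c+\eta)-\eta/2)}$, by (\ref{eq:rank}) and (\ref{eq:typ}). Thus ${\rm Var}\,\Sigma\le\beta^2q^{2\ell^2}e^{-L\eta/2}$, and $\Sigma\ge\beta/6$ with probability $1-o(1)$. Each term of $\Sigma$ is at most $e^{-L(H(V)-\eta/2)}$, and the claim follows.
\end{proof}

Symmetry among the descriptions reduces (\ref{eq:rank}) to at most three cases, by the argument that proves uniqueness of canonical filtrations \cite{Grayson}. Let $\mathcal U_0\subset\Fq^K$ be the subspace of vectors with zero sum, and $\mathcal U_1$ the line of constant vectors. For a subspace $\mathcal U$, write $H(\mathcal UV)$ for the joint entropy of the row combinations $uV$, $u\in\mathcal U$.

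\begin{lemma}
\label{lem:sym}
Let $q>K$, and let the law of a $K\times L$ matrix $V$ over $\Fq$ be invariant under row permutations. If $H(\mathcal UV)\ge c\dim\mathcal U$ holds for $\mathcal U_0$, then it holds for all subspaces of $\mathcal U_0$. If it holds for $\mathcal U_0$, $\mathcal U_1$ and $\Fq^K$, then it holds for all subspaces.
\end{lemma}
\begin{proof}
The function $H(\mathcal UV)-c\dim\mathcal U$ is submodular, so the sum of two minimizers is a minimizer. The largest minimizer, within $\mathcal U_0$ or within $\Fq^K$, is therefore permutation invariant. An invariant subspace containing a nonconstant vector contains all differences of unit vectors. Since $q>K$, the only invariant subspaces are $0$, $\mathcal U_1$, $\mathcal U_0$ and $\Fq^K$, and $\mathcal U_1\not\subset\mathcal U_0$.
\end{proof}

The columns of $V$ will be discretized Gaussians. Let $\Omega$ be a lattice of full rank in an $\ell$-dimensional Euclidean space, and let $b,\eta>0$. Choose a continuous radial density of compact support, with second moment below $\ell b$ and entropy above $\frac\ell2\log(2\pi eb)-\eta$. Weight the points of a coset of $\delta\Omega$ in proportion to this density, and call the result the \emph{$b$-law} on the coset. Riemann sums converge uniformly over the cosets. So for small $\delta$, every $b$-law has second moment below $\ell b$ and entropy above
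\begin{equation}
\frac\ell2\log(2\pi eb/\delta^2)-\log\det\Omega-\eta. \label{eq:blaw}
\end{equation}
Second moments and entropies of single columns, as here, are not normalized.

\subsection{The Lattice Ensemble}

Fix a target $n\in(0,1/K]$ and $\epsilon>0$, and let $\rho=\max\{1,1/(K\sqrt n)\}$. We choose a small $\delta$, then a large prime $q$, and then let $L\to\infty$. Put
\[
c_0=\log\frac{\sqrt{2\pi e}}{\delta},\qquad r_0=\Big\lfloor\frac{L(c_0-\log\rho)}{\log q}\Big\rfloor,\qquad r_1=\Big\lfloor\frac{L\log\rho}{\log q}\Big\rfloor .
\]
Draw independent uniform matrices $M_0\in\Fq^{r_0\times L}$ and $M_1,\dots,M_K\in\Fq^{r_1\times L}$. Reading the equations modulo $q$, define
\[
\Lambda_0=\delta\{v\in\mathbb Z^L:M_0v=0\},\qquad\Lambda_k=\delta\{v\in\mathbb Z^L:M_0v=0,\ M_kv=0\},\quad1\le k\le K.
\]
Set $\Lambda_s=\Lambda_1$ and $\Gamma=\delta q\mathbb Z^L$. For large $q$ the matrices have at most $L/2$ rows in total, and these rows are linearly independent with probability $1-o(1)$. In that case $[\Lambda_0:\Lambda_k]\le\rho^L$ and $\nu_s^{2/L}\to2\pi e$. Let $\mathcal A=\{0,\dots,K-1\}^L$.

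\begin{lemma}
\label{lem:ens}
Each statement below holds with probability $1-o(1)$, uniformly in fixed $x\in\mathbb R^L$, $a\in\mathcal A$ and $y,y_1,\dots,y_K\in\Fq^{r_1}$.
\begin{itemize}
\item[(a)] Some point of $\Lambda_0$ is within squared distance $\rho^{-2}+\epsilon$ of $x$. Some $v\in\mathbb Z^L$ has $M_0v=0$, $M_1v=y$ and $\|\delta v-x\|^2\le1+\epsilon$.
\item[(b)] If $n\le K^{-2}$, at least $\rho^L$ tuples in $\Lambda_s^K$ have sum $\delta qa$ and spread at most $\varphi(n)+\epsilon$.
\item[(c)] If $n\le K^{-2}$, there are $v_1,\dots,v_K\in\mathbb Z^L$ with sum $qa$ such that $M_0v_k=0$ and $M_kv_k=y_k$ for all $k$, and $(\delta v_k)_k$ has spread at most $\varphi(n)+\epsilon$.
\item[(d)] If $n\ge K^{-2}$, some tuple in $\Lambda_s^K$ has $\|x-\tau\|^2\le n+\epsilon$ and spread at most $\varphi(n)+\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $\theta>1$ with $(\theta-1)\max\{1,\varphi(n)\}<\epsilon$, and put $\eta=(\log\theta)/10$. In each case we apply Lemma \ref{lem:second} to an integer matrix $V$ with independent columns, reduced modulo $q$. Each column ranges over a box of width $O(1/\delta)$. So for large $q$, reduction is injective on a column, on the sum of its entries, and on the differences of its entries. The set $G$ consists of the matrices in the support that meet the stated distortion bounds. It has probability $1-o(1)$ by Chebyshev's inequality.

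(a) Take $\ell=1$, and let $\sigma$ be $\rho^{-1}$ for the first claim and $1$ for the second. Give $\delta v_i-x_i$ the $\theta\sigma^2$-law on $\delta\mathbb Z-x_i$. By (\ref{eq:blaw}), $H(V)\ge c+4\eta$ with $c=c_0+\log\sigma$. The event $\mathcal E_v$ is a system of $r$ random equations, with $q^r\le e^{cL}$ and $\beta=q^{-r}$. Two such events are independent unless the vectors are proportional. Lemma \ref{lem:second} applies.

For the other parts, put $b=K\varphi(n)/(K-1)$, so that $b^{K-1}=1/(Kn)$. For an integer $m$, let $Q_m$ be the law on $\{v\in\mathbb Z^K:\sum v_k=m\}$ under which $\delta(v_k-m/K)_k$ has the $\theta b$-law on its coset of $\delta A_{K-1}$. The law $Q_m$ is permutation invariant, and its mean scaled spread is below $\theta\varphi(n)$. Since $\det A_{K-1}=\sqrt K$, its entropy exceeds
\begin{equation}
(K-1)(c_0+4\eta)-\log(K\sqrt n). \label{eq:Qm}
\end{equation}

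(b) Draw column $i$ from $Q_{qa_i}$. The rows sum to zero modulo $q$. So $H(\mathcal U_0V)=H(V)$, and linear forms in the first $K-1$ rows correspond to elements of $\mathcal U_0$. By Lemma \ref{lem:sym} and (\ref{eq:Qm}), these $\ell=K-1$ rows satisfy (\ref{eq:rank}) for every
\begin{equation}
c\le c_0+\frac{\log\rho}{K-1}. \label{eq:cmax}
\end{equation}
Let $\mathcal E_v$ be the event that $M_0$ and $M_1$ annihilate these rows, and hence also the last row. Then $\beta=q^{-(K-1)(r_0+r_1)}\ge e^{-(K-1)c_0L}$, and the pair condition holds with $c=c_0$. By (\ref{eq:Qm}), the count given by Lemma \ref{lem:second} is at least $\rho^L$.

(c) Use the same $V$, and let $\mathcal E_v$ be the stated system. Any $K-1$ of the $K$ rows of a full rank $v$ are independent. So no row is zero, and $\beta=q^{-(K-1)r_0-Kr_1}$. For a pair $v,v'$, the equations in $M_0$ exceed the product probability by the factor $q^{jr_0}$. Those in $M_k$ contribute no factor unless $v_k$ and $v_k'$ are proportional, and then at most $q^{r_1}$. Such rows $v_k$ lie in the intersection of the row spaces. There are at most $j$ of them if $j<K-1$, and so at most $jK/(K-1)$ in every case. The pair condition thus holds with equality in (\ref{eq:cmax}).

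(d) Here $\rho=1$. For column $i$, first draw $m$ so that $\delta m/K-x_i$ has the $\theta n$-law on $(\delta/K)\mathbb Z-x_i$. Then draw $v$ from $Q_m$. The entropy of the sum $m$ exceeds $c_0+\log(K\sqrt n)+4\eta\ge c_0+\eta$. Adding (\ref{eq:Qm}), the entropy of the whole column exceeds $K(c_0+\eta)$.

The differences $v_k-v_1$ determine $m$ modulo $K$, and together with $m$ they determine $v$. Their entropy is therefore at least the entropy of $m$ modulo $K$ plus (\ref{eq:Qm}). For small $\delta$ the former exceeds $\log K-\eta$, again by Riemann sums. Since $n<1$, the total exceeds $(K-1)(c_0+\eta)$. Lemma \ref{lem:sym} now gives (\ref{eq:rank}) with $\ell=K$ and $c=c_0$. Apply Lemma \ref{lem:second} to the event that $M_0$ annihilates all $K$ rows.
\end{proof}

\subsection{Four Constructions}

The greedy algorithm of \cite{HW} sends each central point to its nearest $\tau\in\Lambda_{s/K}$. It labels the points sent to $\tau$ by the tuples of least spread with centroid $\tau$.

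\begin{theorem}
\label{th:ach}
Let $0<n\le1/K$ and $\epsilon>0$. For all large $L$ the following quantizers exist, each with $d_c\le n+\epsilon$ and $S\le\varphi(n)+\epsilon$.
\begin{itemize}
\item[(i)] For $n\le K^{-2}$: an MDLVQ with the greedy index assignment and $F\le K^{-2}+\epsilon$. If $n=K^{-2}$, then $\Lambda=\Lambda_{s/K}$ and $F=0$. If $n^{-1/2}$ is an integer multiple of $K$, one can take $\Lambda_s=n^{-1/2}\Lambda$.
\item[(ii)] For $n\le K^{-2}$: a quantizer with a common sublattice and $d_\tau\le K^{-2}+\epsilon$.
\item[(iii)] For $n\ge K^{-2}$: a quantizer with a common sublattice and $d_\tau=d_c$.
\item[(iv)] For $n\le K^{-2}$: a nearest-neighbor quantizer on a lattice $\Lambda$, followed by an index assignment into sublattices $\Lambda_1,\dots,\Lambda_K$, with $\tau=\lambda$ always, so that $d_\tau=d_c$.
\end{itemize}
\end{theorem}
\begin{proof}
Give the data of Lemma \ref{lem:ens} any of the finitely many distributions used below, none of which depends on the matrices. By Fubini's theorem and Markov's inequality, we can fix matrices with independent rows for which each statement fails only on data of probability $o(1)$. On such data we use a substitute whose distortion is bounded independently of $L$, at a total cost of $o(1)$. Distances to the lattices and their cosets are bounded in this way, because all the lattices contain $\Gamma$. A final scaling by $1+o(1)$ restores (\ref{eq:norm}). It suffices to prove the bounds with $O(\epsilon)$ in place of $\epsilon$.

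(i) Take $\Lambda=K^{-1}\Lambda_0$. Part (a) of Lemma \ref{lem:ens}, with $x$ uniform modulo $\Gamma$, gives $d_c\le K^{-2}(\rho^{-2}+\epsilon)+o(1)$, and $K^{-2}\rho^{-2}=n$. Since $\Lambda\supseteq\Lambda_{s/K}$, ties can be broken so that all $K$-fraction cells are translates of each other. Each then holds $[\Lambda_0:\Lambda_s]\le\rho^L$ central points. In one cell, the vectors $K(\lambda-\tau)$ are shortest vectors of the cosets of $\Lambda_s$ in $\Lambda_0$, one for each coset. Part (a) with $x=0$ and uniform $y$ gives $F\le K^{-2}(1+\epsilon)+o(1)$. If $\rho=1$, then $\Lambda_0=\Lambda_s$ and $F=0$.

Because $q$ is prime to $K$, the points $\delta qa/K$, $a\in\mathcal A$, represent the $K^L$ classes of $\Lambda_{s/K}$ modulo $\Lambda_s$. These classes are equally likely, so part (b) bounds $S$. Where (b) fails, the tuples $\delta q(a+t,-t,0,\dots,0)$ with $t\in\{0,\dots,\lceil\rho\rceil\}^L$ provide enough labels of bounded spread.

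If $\rho$ is an integer, take $q>\rho$ and replace $\Lambda_0$ by $\rho^{-1}\Lambda_s$. Its cosets modulo $\Lambda_s$ are represented by $\delta qt/\rho$ with $t\in\{0,\dots,\rho-1\}^L$. Part (a) with $y=0$ bounds $d_c$ when $x$ is uniform, and bounds $F$ when $x$ runs over these representatives.

(ii) We quantize in two stages, as in \cite{TH05}. Let $\tau$ be the point of $\Lambda_{s/K}$ nearest to $X$. By (a), $\|X-\tau\|^2\le(1+\epsilon)K^{-2}$ with probability $1-o(1)$. Rogers \cite{Rogers} showed that, for fixed $R>1$, a ball of radius $R$ in $\mathbb R^L$ can be covered by $R^Le^{o(L)}$ unit balls. So the ball of radius $\sqrt{1+\epsilon}/K$ is covered by at most $\rho^L$ balls of radius $(1+\epsilon)\sqrt n$. The encoder finds the center nearest to $X-\tau$, and names it by one of the $\lfloor\rho^L\rfloor$ tuples of least spread with centroid $\tau$. The central decoder adds that center to $\tau$. The spread is bounded as in (i).

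(iii) For $x$ in a fundamental domain of $\Gamma$, send the first tuple given by (d) in a fixed enumeration, and extend periodically. Where (d) fails, send $K$ copies of the nearest point of $\Gamma$. The central decoder outputs $\tau$.

(iv) Take $\Lambda=K^{-1}\Lambda_0$ again. Write $\lambda=\delta qa/K+\delta t$ with $a\in\mathcal A$ and $\delta t\in\Lambda_0$, and put $y_k=-M_kt$. The rows of the matrices are independent, so $(a,y_1,\dots,y_K)$ is uniform when $\lambda$ is uniform modulo $\Gamma$. With the $v_k$ of part (c), the points $\lambda_k=\delta(v_k+t)$ lie in $\Lambda_k$ and have centroid $\lambda$. This assignment is automatically injective.

Where (c) fails, its equations still have a solution with $v_1,\dots,v_{K-1}\in\{0,\dots,q-1\}^L$, and hence with bounded spread. Indeed, choose $v_2,\dots,v_{K-1}$ to satisfy their own equations. Then choose $v_1$ to satisfy the remaining equations in $M_0$, $M_1$ and $M_K$, where $v_K=qa-\sum_{k<K}v_k$.
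\end{proof}

\section{Exact Distortion Formulas}
\label{sec:exact}

\subsection{Any Number of Descriptions}

\begin{theorem}
\label{th:main}
Let $K\ge2$ and $\zeta\ge1$. For every $d>0$, $J_{\rm all}(d)$ equals the right side of (\ref{eq:all}), and $J_{\rm com}(d)$ equals the right side of (\ref{eq:com}). Under condition (\ref{eq:cond}),
\begin{gather}
J_{\rm all}(d)=\varphi(d)+\zeta d,\qquad J_{\rm com}(d)=\varphi(d)+\zeta K^{-2},\\
-\zeta\big(2\sqrt d-K^{-1}\big)_+^2\le J_{\rm lvq}(d)-\varphi(d)-\zeta(d+K^{-2})\le0. \label{eq:two}
\end{gather}
The left inequality is an equality at $d=K^{-2}$. Both are equalities for $d\le(2K)^{-2}$.
\end{theorem}
\begin{proof}
The lower bounds are Theorems \ref{th:com} and \ref{th:lvq}. For the upper bounds, let $\epsilon\to0$ in Theorem \ref{th:ach} and use Property \ref{prop:convex}. Parts (iii) and (iv) give $J_{\rm all}$, parts (ii) and (iii) give $J_{\rm com}$, and part (i) gives $J_{\rm lvq}$. Under (\ref{eq:cond}), both minima are attained at $u=d$.
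\end{proof}

For $\zeta=1$ the minima are attained at $u=d$ whenever $d\le1/K$. With Remark III.2, this gives the three formulas of Section \ref{sec:intro}. Table \ref{tab} shows some values.

Remark V.1: Huang and Wu proved their algorithm optimal as $N\to\infty$ in fixed dimension. Theorems \ref{th:ach} and \ref{th:main} give a counterpart as $L\to\infty$ at a fixed nesting ratio of at least $2K$. There, under (\ref{eq:cond}), the greedy assignment on suitable lattices approaches the optimum over all lattices and all assignments.

Remark V.2: By continuity of $J_{\rm lvq}$, the upper bound in (\ref{eq:two}) is strict for $d$ just below $K^{-2}$. So some threshold on the nesting ratio is needed for the formula $\varphi(d)+\zeta(d+K^{-2})$ to hold.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$K$ & $d^{-1/2}$ & $k$ & any codebooks & common sublattice & MDLVQ & MDLVQ loss (dB)\\
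\hline
2 & 2 & 1 & 1.250 & 1.250 & 1.250 & 0\\
2 & 3 & 1 & 2.361 & 2.500 & 2.583 to 2.612 & 0.39 to 0.44\\
2 & 4 & 1 & 4.063 & 4.250 & 4.313 & 0.26\\
3 & 6 & 2 & 0.605 & 0.688 & 0.716 & 0.73\\
4 & 8 & 3 & 0.226 & 0.272 & 0.288 & 1.06\\
\hline
\end{tabular}
\caption{Infimum of $D_k$ over all dimensions at central distortion $d$, with averaging side decoders.}
\label{tab}
\end{table}

\subsection{Two Descriptions}

Let $K=2$ and $\zeta=1$. For $0<d\le1/2$ we have $J_{\rm all}(d)=d+1/(4d)$. This is the nondegenerate part of Ozarow's curve at high resolution; see \cite[eq.~(15)]{OZ}.

\begin{corollary}
\label{cor:touch}
For $0<d\le1/2$, $J_{\rm lvq}(d)=d+1/(4d)$ if and only if $d=1/4$.
\end{corollary}
\begin{proof}
Theorem \ref{th:main} settles $d\le1/4$. Let $1/4<d\le1/2$, and take an MDLVQ with $n\le d_c\le d$. The vector $\xi=\lambda-\lambda_k$ determines $\lambda$ modulo $\Lambda_s$, so $e^{H(\xi)}\ge n^{-1/2}$. Lemma \ref{lem:depi} with $z=0$ gives $E\|\xi\|^2+4d_c\ge4\sqrt n$. Combining this with (\ref{eq:Jn}),
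\[
D_1\ge\max\{4\sqrt n-3d,\ n+1/(4n)\}.
\]
The second term exceeds $d+1/(4d)$ when $n<d$. At $n=d$ the first term exceeds it by
\[
x^{-2}(x-1)(1+x+x^2-x^3)>0,\qquad x=2\sqrt d\in(1,\sqrt2].
\]
The maximum is continuous in $n$ and tends to infinity as $n\to0$. Its infimum over $(0,d]$ therefore exceeds $d+1/(4d)$.
\end{proof}

Suppose each description is lost independently with probability $p\in(0,1)$, and put $\kappa=(1-p)/(2p)$. The expected distortion is $2p(1-p)(\kappa d_c+D_1)$ plus a term that does not depend on the quantizer.

\begin{corollary}
The infimum of $\kappa d_c+D_1$ over all quantizers is $\sqrt{\kappa+1}$. With a common sublattice, the infimum has this value if and only if $p\ge1/7$, and it equals $\sqrt\kappa+1/4$ for $p\le1/9$. Over MDLVQs it equals $\sqrt{\kappa+1}+1/4$ for $p<1/127$.
\end{corollary}
\begin{proof}
By Theorem \ref{th:main}, the first two infima are the minima over $0<u\le1/2$ of $(\kappa+1)u+1/(4u)$ and of $\kappa u+\max(u,1/4)+1/(4u)$. The first is attained only at $u^*=1/(2\sqrt{\kappa+1})$, and $u^*\ge1/4$ exactly when $p\ge1/7$. For $p\le1/9$, the second is attained at $1/(2\sqrt\kappa)\le1/4$. Finally, $\kappa d+J_{\rm lvq}(d)$ is convex and equals $(\kappa+1)d+1/(4d)+1/4$ on $(0,1/16]$. For $p<1/127$ we have $u^*<1/16$, so $u^*$ is a local and hence a global minimizer.
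\end{proof}

\section{Conclusion}
\label{sec:concl}

In the high-resolution model with averaging side decoders, the $K$-fraction lattice is a true limit on performance. A common sublattice keeps the distortion of the centroid at or above $K^{-2}$, and no choice of lattice, encoder or dimension recovers this through a smaller spread. We determined the optimum with a common sublattice at every central distortion. We determined the optimum for MDLVQ at $d\le(2K)^{-2}$ and at $d=K^{-2}$, under condition (\ref{eq:cond}), which is automatic there for the single-description distortion. For $d\le K^{-2}$, distinct sublattices remove the loss while keeping the lattice central quantizer and the index assignment.

We have not found $J_{\rm lvq}(d)$ exactly for $(2K)^{-2}<d<K^{-2}$, for $d>K^{-2}$ in general, or when $\zeta$ is too large for (\ref{eq:cond}). Our constructions are existence results in high dimension. It would be useful to know how much of the gain from distinct sublattices is available in low dimension.

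\end{document}
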